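\documentclass[12pt]{amsart}
\usepackage[vmargin=2.6cm,hmargin=2.2cm]{geometry}
\usepackage{amssymb,enumerate}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\MD}{\mathsf D}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title[Optimal feedback for constrained LQ control]{Optimal feedback for cone-constrained stochastic linear quadratic control with a vector state: well-posedness and sharp H\"older regularity}
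\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study a stochastic linear-quadratic problem with regime switching, jumps of finite intensity and controlled jump size. The state has arbitrary dimension, the controls lie in closed convex cones, the state weights are nonnegative and the control weights are uniformly positive. The diffusion is controlled and may degenerate in any way. The coefficients are bounded and random, with a Lipschitz-type dependence on the Brownian noise. We construct a state feedback of linear growth whose closed-loop equation has exactly one solution from every initial state, and this solution is optimal. If the coefficients also satisfy a mean H\"older condition of order $\mu<1/2$, then before the terminal time the feedback is locally H\"older continuous in the state with exponent $2\mu/(1+2\mu)$, although the value function need not be twice differentiable. This exponent is sharp. Under the same condition, sampling the diffusion control with step $h$ increases the cost by $O(h^{2\mu})$. The main tool is a decay estimate for fully coupled forward-backward systems that requires no ellipticity.
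\end{abstract}
\maketitle

\subsection*{Keywords:} linear-quadratic control; cone constraint; vector state; controlled jump size; optimal feedback; degenerate controlled diffusion.
\subsection*{Mathematics Subject Classification (2020):} 93E20. 49N35. 49N60. 60H07. 60H30.

\section{Introduction}

A central aim of stochastic linear-quadratic (LQ) theory, from Wonham \cite{Wo} and Bismut \cite{Bi} onwards, has been to express the optimal control as a function of the current state. Without constraints this function is linear and comes from a matrix Riccati equation. For random coefficients that equation was solved by Tang \cite{Ta}, and with jumps by Zhang, Dong and Meng \cite{ZDM} and Ding, Wen, Xiong and Zhang \cite{DWXZ}.

Cone constraints were treated by Hu and Zhou \cite{HZ} and, with regime switching, by Hu, Shi and Xu \cite{HSX}. Shi and Xu \cite{SX}, whose model is our starting point, added a second control that acts on the jump size. In these works the state is scalar. The value function is then $P_1(x^+)^2+P_2(x^-)^2$, the feedback is linear on each half-line, and the closed-loop equation is solved by Lipschitz theory. The constrained feedback results in the recent papers \cite{HSWZ,LWZ,TLX} also concern a scalar state.

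For a vector state the maximum principle still gives a unique open-loop optimum \cite{CK}, but closing the loop is much harder. When the control enters the diffusion, the formal feedback depends on the Hessian of the value function, and this Hessian is discontinuous even in the scalar model. The theorem of Evans \cite{Ev} and Krylov \cite{Kr} does not apply, since the diffusion can vanish and can have rank far below the dimension. A feedback defined almost everywhere does not suffice, because the state may remain in a null set. For convex problems, Lipschitz feedbacks are known when the diffusion is not controlled; see Guo, Hu and Zhang \cite{GHZ} and de Feo, \'Swi\k{e}ch and Wessels \cite{FSW}. The viscosity theory of stochastic Bellman equations \cite{LM,Qi} addresses the characterization of the value. To our knowledge, neither continuity of the feedback nor well-posedness of the closed loop has been established for the constrained vector problem with general controlled noise, even for constant coefficients.

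Our first contribution is closed-loop solvability in every dimension (Theorem \ref{Th:main}). We construct one feedback whose closed-loop equation has, from every initial time and state, a pathwise unique solution, and this solution is the optimal state. There is no rank or structure condition on the noise. We do impose three restrictions that the scalar theory of \cite{SX} does not need: the cones are convex, the control weights are uniformly positive, and the coefficients depend on the Brownian noise in a Lipschitz manner (Assumption \ref{A2}). Their dependence on time, on the jumps and on the regime is only required to be measurable.

Our second contribution is a regularity theorem (Theorem \ref{Th:reg}). Under a Dini condition on the coefficients, the feedback is continuous in the state. Under a H\"older condition of order $\mu<1/2$ (Assumption \ref{A3}), it is locally H\"older continuous before the terminal time with exponent $2\mu/(1+2\mu)$. A two-dimensional example shows that this exponent cannot be raised. For constant coefficients we thus obtain every exponent below $1/2$. As an application, the feedback can be implemented by sampling at an almost first-order loss (Corollary \ref{Cor}).

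Both results come from showing that the martingale integrand of the adjoint process becomes asymptotically constant near \emph{every} starting state. Along an optimal path, a bounded matrix submartingale plays the role of the Hessian, so it is almost stationary on all but boundedly many time scales. On those scales Malliavin calculus and the logarithmic Sobolev inequality reduce the problem to a linear one, for which decay holds. Several ingredients are borrowed. Freezing the coefficients and iterating is Campanato's method \cite{Ca}, and counting bad scales with a monotone quantity is familiar from \cite{CN}. We also use the monotonicity method of Hu and Peng \cite{HP}, the study of path regularity through variational equations as in Zhang \cite{Zh}, and the resampling of Brownian increments as in Geiss and Ylinen \cite{GY}. The uniqueness proof is modelled on the error formula for Lipschitz semigroups in \cite{Br}.

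Section \ref{S2} formulates the problem and Section \ref{S3} gives a priori estimates. The decay estimate is proved in Section \ref{S4}. Section \ref{S5} constructs the feedback and determines its regularity. Section \ref{S6} solves the LQ problem.

\section{Problem formulation}\label{S2}

Let $(\Omega,\cF,\PP)$ be the canonical space on $[0,T]$ of a $d$-dimensional Brownian motion $W$ and an independent Poisson random measure $N$. The mark space $\cZ$ is standard Borel, the compensator is $\nu(\mathrm dz)\dd t$ with $\nu(\cZ)<\infty$, and $\tilde N$ is the compensated measure. Let $(\cF_t)$ be the augmented filtration. The $\R^n$-valued state solves
\begin{equation}\label{state}
\begin{split}
\mathrm dX_s={}&\Big[AX+B_1u_1+\int_\cZ B_2(z)u_2(z)\nu(\mathrm dz)\Big]\dd s+(CX+Du_1)\dd W_s\\
&+\int_\cZ\big[E(z)X_{s-}+F(z)u_2(z)\big]\tilde N(\mathrm ds,\mathrm dz).
\end{split}
\end{equation}
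Here $Cx+Dv\in\R^{n\times d}$ has columns $C_kx+D_kv$. For $Z\in\R^{n\times d}$ we write $D^\top Z=\sum_kD_k^\top Z_k$, and similarly $C^\top Z$.

Let $\Pi_1\subset\R^{m_1}$ and $\Pi_2\subset\R^{m_2}$ be closed convex cones. A control $u=(u_1,u_2(\cdot))$ is admissible if it is predictable, $u_1\in\Pi_1$, $u_2(z)\in\Pi_2$ and $\E\int|u_s|^2\dd s<\infty$. The norm $|u_s|$ and the product $\langle\cdot,\cdot\rangle$ are those of $\R^{m_1}\times L^2(\nu;\R^{m_2})$.

The path $\omega\otimes_t\omega'$ follows $\omega$ on $[0,t]$ and the increments of $\omega'$ afterwards. We put $\E^{t,\omega}f=\int f(\omega\otimes_t\omega')\PP(\mathrm d\omega')$, which is a version of $\E_tf=\E[f\mid\cF_t]$. The LQ problem started at $X_t=x$ with history $\omega$ is
\begin{equation}\label{LQ}
V(t,\omega,x)=\inf_uJ(x;u),\qquad J(x;u)=\E^{t,\omega}\Big[X_T^\top GX_T+\int_t^T\ell_s(X_s,u_s)\dd s\Big],
\end{equation}
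where
\[
\ell(x,u)=x^\top Qx+u_1^\top R_1u_1+\int_\cZ u_2(z)^\top R_2(z)u_2(z)\nu(\mathrm dz).
\]

\begin{remark}
Regime switching is included by generating the chain from Poisson clocks. For a generator $(q_{ij})$, add to $\cZ$ a mark $(i,j)$ of mass $q_{ij}$ for each $i\ne j$. The chain $\alpha$ moves to $j$ if this mark occurs while it is at $i$. On the new marks set $B_2=0$, $E=0$, $F=0$, and let $R_2$ be the identity. Coefficients depending on $\alpha_{s-}$ are then predictable functions of $N$.
\end{remark}

\subsection*{Notation}
We write $\Theta$ for the collection of all coefficients, and $\Theta_s$ for the running coefficients at time $s$. In $|\Theta_s|$, the entries depending on $z$ are measured in $L^2(\nu)$. Put
\[
|\Theta|_\infty=|G|+\esssup_s|\Theta_s|,\qquad |\Theta|_2^2=|G|^2+\int_0^T|\Theta_s|^2\dd s .
\]
The symbol $\|\cdot\|$ is the $L^2$ norm of a random variable or process. A step $h$ is \emph{dyadic} if $h=2^{-j}T$, and at time $t$ we only use steps $h\le T-t$. The class $\cC_L$ consists of the $L$-Lipschitz gradients of convex functions. Every $f\in\cC_L$ satisfies the standard inequality
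\begin{equation}\label{coco}
(f(a)-f(b))\cdot(a-b)\ge L^{-1}|f(a)-f(b)|^2 .
\end{equation}
Constants $c$ may change between occurrences, and never depend on $t,\omega,x$ or $h$.

\begin{assumption}\label{A1}
The coefficients are bounded Borel functions, and the running coefficients are predictable for the raw filtration. Moreover $Q,G\ge0$, and $R_1,R_2\ge\delta I$ for some $\delta>0$.
\end{assumption}

Let $\Theta^{t,h}$ be $\Theta$ evaluated after the increments of $W$ on $[t,t+h]$ have been replaced by those of an independent Brownian motion. Let $\tilde\Theta^{t,h}$ be obtained by resampling only the Brownian bridge on $[t,t+h]$, so that $W_{t+h}-W_t$ is kept. Expectations include the auxiliary randomness.

\begin{assumption}\label{A2}
For each integer $q\ge2$ there is $K_q$ such that, for all $t$ and $h$,
\begin{equation}\label{resample}
\E_t|\Theta-\Theta^{t,h}|_\infty^q\le K_qh^{q/2}\quad\text{a.s.}
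\end{equation}
\end{assumption}

Assumptions \ref{A1} and \ref{A2} are in force throughout. Let $\chi_{t,h}$ be the indicator that $N$ has no atom in $(t,t+h]$. We measure the oscillation of the coefficients by
\[
\varpi(t,\omega,h)=\Big(\frac1h\E^{t,\omega}\Big[\chi_{t,h}\int_t^{t+h}|\Theta_s-\Theta_t|^2\dd s\Big]\Big)^{1/2}
+\frac1{\sqrt h}\Big(\E^{t,\omega}\big[\chi_{t,h}|\Theta-\tilde\Theta^{t,h}|_2^4\big]\Big)^{1/4}.
\]
The next condition is used only where stated.

\begin{assumption}[H\"older case]\label{A3}
There are $\mu\in(0,1/2)$ and $K$ such that $\varpi(t,\cdot,h)\le Kh^\mu$ a.s., for all $t$ and $h$.
\end{assumption}

\begin{remark}
Assumption \ref{A2} is automatic if the coefficients do not depend on $W$. It also holds if they are uniformly Lipschitz in the path of $W$ for the supremum norm. Assumptions \ref{A2} and \ref{A3} both hold if the coefficients are functions of $(s,\alpha_{s-},\Upsilon_s)$ that are $\mu$-H\"older in $s$ and Lipschitz in a factor
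\[
\mathrm d\Upsilon=b(\alpha,\Upsilon)\dd s+\varsigma(\alpha,\Upsilon)\dd W,
\]
with $b,\varsigma$ bounded and Lipschitz. Indeed, in every $L^q$, resampling the increments moves $\Upsilon$ by $O(\sqrt h)$. On $\{\chi_{t,h}=1\}$, resampling the bridge moves it by $O(\sqrt h)$ during $[t,t+h]$ and by $O(h)$ afterwards.
\end{remark}

\section{Estimates for the optimality system}\label{S3}

Fix $(t,\omega)$. The adjoint equation of an admissible pair $(X,u)$ is
\[
\mathrm dY=-\Big[A^\top Y+C^\top Z+\int_\cZ E^\top U\dd\nu+QX\Big]\dd s+Z\dd W+\int_\cZ U(z)\tilde N(\mathrm ds,\mathrm dz),\quad Y_T=GX_T .
\]
Put $\eta_1=R_1u_1+B_1^\top Y_-+D^\top Z$ and $\eta_2=R_2u_2+B_2^\top Y_-+F^\top U$. It\^o's formula gives
\begin{equation}\label{expand}
J(x';u')-J(x;u)=2Y_t\cdot(x'-x)+2\E^{t,\omega}\int_t^T\langle\eta,u'-u\rangle\dd s+J(x'-x;u'-u).
\end{equation}
Also $\delta\|v\|^2\le J(y;v)\le c(|y|^2+\|v\|^2)$. Hence there is a unique optimal control, characterized by the pointwise condition $\eta_i\cdot(v-u_i)\ge0$ for all $v\in\Pi_i$, $i=1,2$. In particular,
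\begin{equation}\label{u1}
u_{1,s}=\pi_s(B_1^\top Y_{s-}+D^\top Z_s),\qquad \pi_s(a):=\argmin_{v\in\Pi_1}\{v^\top R_{1,s}v+2a\cdot v\}.
\end{equation}
Here $-\pi_s\in\cC_{1/\delta}$ and $|\pi_s(a)-\pi_t(a)|\le c|\Theta_s-\Theta_t||a|$. In this section and in Section \ref{S5}, $(X,u,Y,Z,U)$ is the optimal solution from $(t,\omega,x)$, and $p(t,\omega,x):=Y_t$. We record three standard consequences of strong convexity.

\emph{Stability.} If a change of data changes the gradient $\eta$ at the old optimum by $\varepsilon$ in $L^2$, then the optimum moves by at most $\varepsilon/\delta$. With the estimates for linear forward and backward equations, this shows that the solutions from $x$ and $x'$ satisfy
\begin{equation}\label{lip}
\E^{t,\omega}\sup_s\big(|X-X'|^2+|Y-Y'|^2\big)+\|Z-Z'\|^2\le c|x-x'|^2 .
\end{equation}
The solution is positively homogeneous in $x$. The function $V$ is convex in $x$, and \eqref{expand} gives $\nabla V=2p$. Thus $p(t,\omega,\cdot)\in\cC_L$ for a fixed $L$, and $p(t,\omega,0)=0$.

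\emph{Measurability.} The infimum in \eqref{LQ} may be taken over a countable dense family of controls, and minimizing sequences converge in $L^2$. So $V$, $p$ and the optimal solution are Borel in $(t,\omega,x)$.

\emph{Flow property.} Let $\tau\ge t$ be a stopping time. Given $\cF_\tau$, the restriction of the solution to $[\tau,T]$ solves the optimality system started at $\tau$. It is therefore the optimal solution from there, and $Y_\tau=p(\tau,\cdot,X_\tau)$.

Let $V^z(s,\omega,\cdot)$ be the value for the history $\omega$ with an atom added at $(s,z)$. Define
\begin{equation}\label{k2}
\kappa_2(s,x,z)=\argmin_{v\in\Pi_2}\big\{v^\top R_2v+2p(s,x)\cdot(B_2-F)v+V^z(s,x+Ex+Fv)\big\}.
\end{equation}
Feedbacks at time $s$ are always evaluated after deleting from $\omega$ a possible atom at time $s$. This makes them predictable and affects only finitely many times.

\begin{lemma}\label{L:basic}
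The map $\kappa_2$ is uniformly Lipschitz in $x$, and $u_{2,s}=\kappa_2(s,X_{s-},\cdot)$. Moreover $|u_2|+|U|\le c|X_-|$, and there is $\varepsilon_0>0$ such that
\begin{equation}\label{gehring}
\E^{t,\omega}\Big(\sup_s|X_s|^2+\int_t^T|Z|^2\dd s\Big)^{1+\varepsilon_0}\le c|x|^{2+2\varepsilon_0}.
\end{equation}
If $\bar\omega$ is another history and $\Delta\Theta=\Theta(\omega\otimes_t\cdot)-\Theta(\bar\omega\otimes_t\cdot)$, then
\begin{equation}\label{history}
|p(t,\omega,x)-p(t,\bar\omega,x)|^2\le c\,\E\Big[|\Delta G|^2|X_T|^2+\int_t^T|\Delta\Theta_s|^2(|X|^2+|Z|^2)\dd s\Big].
\end{equation}
\end{lemma}

\begin{proof}
The function minimized in \eqref{k2} is uniformly convex in $v$, and its gradient is uniformly Lipschitz in $x$. So $\kappa_2$ is Lipschitz, and it vanishes at $x=0$. The flow property at the jump times and the compensation formula give
\[
Y_{s-}+U_s(z)=\tfrac12\nabla V^z\big(s,X_{s-}+EX_{s-}+Fu_{2,s}(z)\big)\quad\text{a.e.}
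\]
The optimality condition for $u_2$ is therefore the first-order condition for \eqref{k2}. The bounds on $u_2$ and $U$ follow, and so does $|X_s|\le c|X_{s-}|$.

For \eqref{gehring} we use Gehring's argument \cite{Ge}. Let $|x|=1$ and $\Xi_s=\sup_{r\le s}|X_r|^2+\int_t^s|Z|^2\dd r$. At the first passage time $\tau$ of $\Xi$ above $\lambda\ge1$ we have $\Xi_\tau\le c\lambda$. The flow property and \eqref{lip} then give
\[
f(\lambda):=\E^{t,\omega}(\Xi_T-\lambda)^+\le c\lambda\,\PP^{t,\omega}(\Xi_T>\lambda)=-c\lambda f'(\lambda)\quad\text{a.e.}
\]
Hence $f(\lambda)\le f(1)\lambda^{-1/c}$, which proves \eqref{gehring}.

Finally, use the control $u$ in the problem with history $\bar\omega$. We have $|Y|+|u_1|+|u_2|+|U|\le c(|X|+|Z|)$ a.e. By the linear estimates, the squared changes in the state, the adjoint and the gradient are bounded by the right side of \eqref{history}. Stability now gives \eqref{history}.
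\end{proof}

Let $\PP^0$ be $\PP^{t,\omega}$ conditioned on $N$ having no atom after $t$. For $\cF_{t+h}$-measurable $f\ge0$ we have $\E^0f=e^{\nu(\cZ)h}\E^{t,\omega}[\chi_{t,h}f]$. Under $\PP^0$ the filtration is Brownian, and
\begin{equation}\label{prejump}
\mathrm dX=b\dd s+(CX+Du_1)\dd W,\qquad \mathrm dY=b'\dd s+Z\dd W,\qquad |b|+|b'|\le c(|X|+|Z|).
\end{equation}

Call $(t,\omega)$ \emph{regular} if, for a.e.\ $(s,\omega')$ with $s>t$, inequality \eqref{resample} holds at $(s,\omega\otimes_t\omega')$ for all $q$ and all dyadic $h$. By Fubini's theorem, for each $t$ almost every $\omega$ gives a regular pair. If $(t,\omega)$ is regular and $s>t$, then $(s,\omega\otimes_t\omega')$ is regular for a.e.\ $\omega'$. Note that this notion does not involve $x$.

\begin{lemma}\label{L:bound}
If $(t,\omega)$ is regular, then $|Z_s|+|u_s|+|\eta_s|\le c|X_s|$ a.e., for every $x$. In particular $\E^{t,\omega}\sup_s|X_s|^4\le c|x|^4$.
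\end{lemma}

\begin{proof}
First let $(t,\omega)$ be any pair at which \eqref{resample} holds for the step $h$. We work under $\PP^0$ on $[t,t+h]$. Put $g(y)=\E^0p(t+h,\cdot,y)$, so that $g\in\cC_L$. By \eqref{history}, \eqref{gehring} and H\"older's inequality, for a large fixed $q$,
\[
|p(t+h,\cdot,y)-g(y)|\le c|y|\big(\E_{t+h}|\Theta-\Theta^{t,h}|_\infty^q\big)^{1/q}\quad\text{for all }y .
\]
Using \eqref{gehring} again, we get $\|Y_{t+h}-g(X_{t+h})\|\le c\sqrt h|x|$. With $\xi=\int Du_1\dd W$, \eqref{prejump} and \eqref{lip} yield
\[
Y_t+\int Z\dd W=g(x+\xi)+\rho,\qquad\|\rho\|\le c\sqrt h|x| .
\]
Multiply by $\xi$. Since $g$ is monotone and $\E^0\xi=0$, we find $\E^0\int u_1\cdot D^\top Z\dd s\ge-\|\rho\|\|\xi\|$. As $u_1\cdot\eta_1\le0$, it follows that $\delta\|u_1\|^2\le c\sqrt h|x|\|u_1\|$. Consequently $\|Z\|\le L\|\xi\|+\|\rho\|\le c\sqrt h|x|$.

Now let $(t,\omega)$ be regular. By the flow property, for a.e.\ $s$ and all dyadic $h$,
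\[
\E_s\Big[\frac{\chi_{s,h}}h\int_s^{s+h}|Z_r|^2\dd r\Big]\le c|X_s|^2 .
\]
Lebesgue's differentiation theorem and Fatou's lemma give $|Z_s|\le c|X_s|$. The other bounds follow.
\end{proof}

We write $\MD$ for the Malliavin derivative with respect to $W$, and refer to \cite[Chapter 1]{Nu} for its calculus.

\begin{lemma}\label{L:osc}
For a.e.\ $(t,\omega)$, $\varpi(t,\omega,h)\to0$ as $h\to0$ along dyadic steps.
\end{lemma}

\begin{proof}
The first term of $\varpi$ tends to zero by Lebesgue's theorem and bounded convergence.

For the second, regard $\Theta$ as a random element of the Hilbert space with norm $|\cdot|_2$, and expand it in Wiener chaos with kernels $f_m$. Then $\frac12\E|\Theta-\Theta^{t,h}|_2^2=\sum_mm!\|f_m\mathbf 1_{S_m}\|^2$, where $S_m$ is the set of points having a coordinate in $[t,t+h]$. Sum over a uniform partition, use \eqref{resample}, and let the mesh tend to zero. Fatou's lemma gives $\sum_mm\,m!\|f_m\|^2<\infty$, that is, $\Theta\in\mathbb D^{1,2}$.

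Let $\mathsf E_h$ integrate out the Brownian increments on $[t,t+h]$. Integration by parts gives
\[
\frac1h\,\mathsf E_h\int_t^{t+h}\MD_r\Theta\dd r=\frac1h\,\mathsf E_h\big[(\Theta-\mathsf E_h\Theta)\otimes(W_{t+h}-W_t)\big].
\]
The right side is bounded in $L^4$ by \eqref{resample}. The left side tends to $\MD_t\Theta$ in $L^2$ for a.e.\ $t$. Hence $\MD\Theta\in L^4(\mathrm dt\otimes\mathrm d\PP)$.

The Gaussian Poincar\'e inequality for the bridge now yields
\[
\frac1h\E_t|\Theta-\tilde\Theta^{t,h}|_2^2\le\frac2h\E_t\int_t^{t+h}|\MD_r\Theta-\MD_t\Theta|_2^2\dd r\longrightarrow0\quad\text{a.e.}
\]
Here conditional dominated convergence applies by the Hardy--Littlewood maximal theorem. Comparing both $\Theta$ and $\tilde\Theta^{t,h}$ with $\Theta^{t,h}$ gives $\E_t|\Theta-\tilde\Theta^{t,h}|_2^8\le ch^4$. Interpolation between $L^2$ and $L^8$ completes the proof.
\end{proof}

\section{A decay estimate for the frozen system}\label{S4}

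In this section the filtration is Brownian and the horizon is $1$. Let $\cH$ be the space of square integrable predictable $\R^{n\times d}$-valued processes, and let $I(Z)=\int_0^1Z\dd W$. The \emph{excess} of $Z$ at scale $h$ is
\[
e(Z,h)=\inf_{\zeta\in\R^{n\times d}}\Big(\frac1h\E\int_0^h|Z_s-\zeta|^2\dd s\Big)^{1/2}.
\]

\begin{proposition}\label{P:decay}
Let $-\Phi\in\cC_L$ on $\R^{n\times d}$. Let $g:\R^d\times\R^n\to\R^n$ be Borel, with $g(\cdot,0)$ bounded and $g(w,\cdot)\in\cC_L$ for all $w$. Suppose that $y\in\R^n$, $Z\in\cH$ and $\rho\in L^2$ satisfy
\begin{equation}\label{cell}
y+I(Z)=g\big(W_1,I(\Phi(Z))\big)+\rho .
\end{equation}
Then for each $\beta\in(0,1/2)$ there is $c=c(n,d,L,\beta)$ such that
\[
e(Z,h)\le ch^\beta e(Z,1)+ch^{-1/2}\|\rho\|,\qquad0<h\le1 .
\]
\end{proposition}

We use the following facts. For $\sigma\in\cH$, one has $I(\sigma)\in\mathbb D^{1,2}$ if and only if $\sigma\in\mathbb D^{1,2}$. In that case $\MD_r\sigma_s=0$ for $s<r$, and
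\begin{equation}\label{DI}
\MD_rI(\sigma)=\sigma_r+I(\MD_r\sigma),\qquad\|\MD I(\sigma)\|^2=\|\sigma\|^2+\|\MD\sigma\|^2 .
\end{equation}
The first identity is read in $\R^{n\times d}$, with one column for each component of $\MD$. For $\xi\in\mathbb D^{1,2}$, the Clark--Ocone formula gives
\begin{equation}\label{CO}
\|\E_r\xi-\E\xi\|^2\le\int_0^r\|\MD_s\xi\|^2\dd s .
\end{equation}
Gross's inequality \cite{Gr} states that $\E[\xi^2\log(\xi^2/\E\xi^2)]\le2\|\MD\xi\|^2$ for scalar $\xi\in\mathbb D^{1,2}$. Finally, we need an elementary implication. If $\xi,\eta,\rho$ belong to a Hilbert space, then
\begin{equation}\label{mono}
\left.\begin{gathered}\xi\cdot\eta\le-L^{-1}|\xi|^2,\quad \xi\cdot(\eta-\rho)\ge0,\\ |\eta-\rho|\le L|\xi|\end{gathered}\right\}
\ \Longrightarrow\ |\xi|\le L|\rho|,\quad|\eta|\le(1+L^2)|\rho| .
\end{equation}
Indeed, the first two inequalities give $|\xi|^2\le-L\,\xi\cdot\rho$.

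The next lemma is the main step.

\begin{lemma}\label{L:step}
Let $-\Phi\in\cC_L$ be smooth with $\Phi(0)=0$. Let $Z\in\cH\cap\mathbb D^{1,2}$ with $\|Z\|\le1$, and put $\sigma=\Phi(Z)$. Suppose that, for a random symmetric matrix $0\le P\le L$,
\begin{equation}\label{rel}
(\MD_r-\MD_{r'})I(Z)=P\,(\MD_r-\MD_{r'})I(\sigma)\quad\text{for a.e. }r,r' .
\end{equation}
Let $\theta,\varepsilon\in(0,1/4)$. Suppose that $\|P-\bar P\|\le\varepsilon$ for some $\cF_{\theta^2}$-measurable symmetric matrix $0\le\bar P\le L$. Then
\[
e(Z,\theta)^2\le c_0\Big(\theta+\frac1{\log(1/\varepsilon)}\Big),\qquad c_0=c_0(n,d,L).
\]
\end{lemma}

\begin{proof}
Statements about times below hold almost everywhere.

\emph{Step 1: a backward estimate.} For $r<r'$ put
\[
\xi=\sigma_r+I(\MD_r\sigma-\MD_{r'}\sigma),\qquad\eta=Z_r+I(\MD_rZ-\MD_{r'}Z).
\]
By \eqref{DI}, relation \eqref{rel} reads
\begin{equation}\label{rel2}
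\eta-Z_{r'}=P(\xi-\sigma_{r'}).
\end{equation}
The integrands vanish before $r$, and $\MD\sigma=-\Gamma\,\MD Z$, where $\Gamma=-\Phi'(Z)$ is symmetric with $0\le\Gamma\le L$. Also $\sigma_r\cdot Z_r\le-|\sigma_r|^2/L$ by \eqref{coco}. The It\^o isometry therefore gives $\E_r[\xi\cdot\eta]\le-\E_r|\xi|^2/L$. Apply \eqref{mono} conditionally on $\cF_r$, with $\rho=Z_{r'}-P\sigma_{r'}$. We obtain
\begin{equation}\label{back}
\E_r|\xi|^2+|Z_r|^2+\E_r\int_0^1|\MD_rZ_s-\MD_{r'}Z_s|^2\dd s\le c\,\E_r|Z_{r'}|^2 .
\end{equation}
For $r'>1/2$ the process $\MD_{r'}Z$ vanishes on $[0,1/2]$. Averaging over such $r'$ gives
\begin{equation}\label{cacc}
\E|Z_r|^2+\E\int_0^{1/2}|\MD_rZ_s|^2\dd s\le c,\qquad r<1/2 .
\end{equation}

\emph{Step 2: uniform integrability.} By \eqref{cacc}, the variable $\Xi=(\int_0^{1/2}|Z|^2\dd s)^{1/2}$ has $\mathbb D^{1,2}$ norm at most $c$. Gross's inequality gives $\E[\Xi^2\log(2+\Xi^2)]\le c$. Averaging \eqref{back} over $r'\in(1/4,1/2)$ gives $|Z_r|^2\le c\,\E_r\Xi^2$ for $r<1/4$. By Jensen's inequality,
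\begin{equation}\label{UI}
\E\big[|Z_r|^2\log(2+|Z_r|^2)\big]\le c,\qquad r<1/4 .
\end{equation}

\emph{Step 3: $Z$ is almost constant in time.} Let $\theta^2<r<\theta$ and $1/4<r'<1/2$. Taking $\E_r$ in \eqref{rel2} gives
\[
Z_r-\bar P\sigma_r=\E_rZ_{r'}-\bar P\,\E_r\sigma_{r'}+\E_r\big[(P-\bar P)(\xi-\sigma_{r'})\big].
\]
The last term has $L^1$ norm at most $c\varepsilon$, by \eqref{back} and \eqref{cacc}. Let $\bar Z$ and $\bar\sigma$ be the time averages of $Z$ and $\sigma$ over $(1/4,1/2)$. Average in $r'$, and apply \eqref{CO} and \eqref{cacc} to $\bar Z$ and $\bar\sigma$. This gives
\[
Z_r-\bar P\Phi(Z_r)=\E\bar Z-\bar P\,\E\bar\sigma+m_r+\varrho_r,\qquad\|m_r\|^2\le c\theta,\quad\E|\varrho_r|\le c\varepsilon .
\]
Subtract this identity at two times $r,r_0\in(\theta^2,\theta)$. Applying \eqref{mono} pointwise to $\Phi(Z_r)-\Phi(Z_{r_0})$ and $Z_r-Z_{r_0}$, we find
\[
|Z_r-Z_{r_0}|\le c(|m_r|+|m_{r_0}|)+c\min\{|\varrho_r|+|\varrho_{r_0}|,\ |Z_r|+|Z_{r_0}|\}.
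\]
For $a,b\ge0$ one has $\min\{a,b\}^2\le\lambda a+b^2\mathbf 1_{\{b>\lambda\}}$. With $\lambda=\varepsilon^{-1/2}$ and \eqref{UI}, this yields
\begin{equation}\label{flat}
\|Z_r-Z_{r_0}\|^2\le c\vartheta,\qquad\vartheta:=\theta+1/\log(1/\varepsilon).
\end{equation}

\emph{Step 4: the constant is almost deterministic.} Fix $r_0\in(\theta^2,2\theta^2)$ such that \eqref{flat} holds for a.e.\ $r\in(\theta^2,\theta)$. By \eqref{CO} and \eqref{cacc},
\[
\int_0^{1/2}\|\E_{r_0}Z_r-\E Z_r\|^2\dd r\le c\theta^2 .
\]
So there is $r_1\in(\theta^2,\theta)$, satisfying \eqref{cacc} and \eqref{flat}, at which the integrand is at most $c\theta$. Put $\zeta=\E Z_{r_1}$. Then $|\zeta|\le c$, and
\[
\|Z_{r_0}-\zeta\|\le\|\E_{r_0}(Z_{r_0}-Z_{r_1})\|+\|\E_{r_0}Z_{r_1}-\zeta\|\le c\sqrt\vartheta .
\]
Thus $\|Z_r-\zeta\|^2\le c\vartheta$ on $(\theta^2,\theta)$. On $(0,\theta^2)$ it is at most $c$ by \eqref{cacc}. Integrating proves the lemma.
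\end{proof}

\begin{proof}[Proof of Proposition \ref{P:decay}]
\emph{Step 1: reduction to a differentiable exact solution.} Mollify $\Phi$. Cut off $g$ in $w$ and mollify it in both variables. These operations preserve $\cC_L$. By dominated convergence, they change the residual $\rho$ of the given pair $(y,Z)$ arbitrarily little in $L^2$. We may therefore assume that $\Phi$ and $g$ are smooth, with $|\partial_wg(w,x)|\le c_g(1+|x|)$.

The map $\Psi=\mathrm{id}-L\Phi$ is a diffeomorphism with Lipschitz inverse. By its Jacobian, $L\Phi\circ\Psi^{-1}$ has Lipschitz constant at most $\lambda=L^2/(1+L^2)<1$. Also $x\mapsto g(w,x)-Lx$ is $L$-Lipschitz. Starting from $v^0=0$, define $v^{j+1}\in\cH$ by martingale representation:
\[
\sigma^j=\Phi(\Psi^{-1}(v^j)),\qquad y^{j+1}+I(v^{j+1})=g(W_1,I(\sigma^j))-LI(\sigma^j).
\]
This iteration is a $\lambda$-contraction. If $v$ is its limit, then $Z^*=\Psi^{-1}(v)$ solves \eqref{cell} with zero residual and some $y^*$. By \eqref{DI} and the chain rule, $\|\MD v^{j+1}\|\le\lambda\|\MD v^j\|+c'$ with $c'$ independent of $j$. Hence $Z^*\in\mathbb D^{1,2}$.

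Apply \eqref{mono} in $L^2$ to $\xi=I(\Phi(Z)-\Phi(Z^*))$ and $\eta=y-y^*+I(Z-Z^*)$. It gives $\|Z-Z^*\|\le(1+L^2)\|\rho\|$. It thus suffices to treat $Z=Z^*$ and $\rho=0$.

\emph{Step 2: a matrix submartingale.} Put
\[
X_s=\int_0^s\Phi(Z)\dd W,\quad Y_s=y+\int_0^sZ\dd W,\quad\Gamma=-\Phi'(Z),\quad P_1=\partial_xg(W_1,X_1).
\]
For $\xi\in L^2(\cF_s)$ consider the unconstrained problem
\[
\text{minimize }\ \E_s\Big[\xi_1^\top P_1\xi_1+\int_s^1|v|^2\dd r\Big],\qquad\xi_1=\xi+\int_s^1\Gamma^{1/2}v\dd W .
\]
It is quadratic and uniformly convex, so its value is $\xi^\top P_s\xi$ for a symmetric $\cF_s$-measurable matrix $P_s\ge0$. Its optimality system is
\begin{equation}\label{linear}
\eta+\int_s^1\zeta_r\dd W_r=P_1\Big(\xi-\int_s^1\Gamma_r\zeta_r\dd W_r\Big),\qquad v=-\Gamma^{1/2}\zeta,
\end{equation}
with $\eta\in L^2(\cF_s)$. Any square integrable solution has $\eta=P_s\xi$, since $2\eta$ is the gradient of the value. Choosing $v=0$ on $[s,s']$ shows that $P_s\le\E_sP_{s'}\le L$. Hence $\E\operatorname{tr}[P_s(P_{s'}-P_s)]\ge0$, and so
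\begin{equation}\label{subm}
\|P_{s'}-P_s\|^2\le\|P_{s'}\|^2-\|P_s\|^2,\qquad s<s'.
\end{equation}

Differentiating $Y_1=g(W_1,X_1)$ gives $\MD_rY_1=\partial_wg+P_1\MD_rX_1$. The term $\partial_wg$ does not depend on $r$. For $r,r'<s$, each component of $(\MD_r-\MD_{r'})(X_s,Y_s,Z)$ therefore solves \eqref{linear}. Consequently
\begin{equation}\label{allscales}
(\MD_r-\MD_{r'})Y_s=P_s(\MD_r-\MD_{r'})X_s\quad\text{for a.e. }r,r'<s .
\end{equation}

\emph{Step 3: iteration.} Choose $\theta<1/4$ with $2c_0\theta\le\theta^{2\beta}$, and put $\varepsilon=\exp(-1/\theta)$. Call $j\ge0$ \emph{good} if $\|P_{\theta^j}-P_{\theta^{j+2}}\|\le\varepsilon$. By \eqref{subm}, at most $2nL^2/\varepsilon^2$ indices are not good.

Let $j$ be good and $h=\theta^j$. Let $\zeta$ attain the excess $e_j=e(Z,h)$, and suppose $e_j>0$. Use the Brownian motion $h^{-1/2}W_{h\,\cdot}$, the process $(Z_{h\,\cdot}-\zeta)/e_j$, and the map $a\mapsto(\Phi(\zeta+e_ja)-\Phi(\zeta))/e_j$. Subtracting $\zeta W_h$ from $Y_h$ and $\Phi(\zeta)W_h$ from $X_h$ does not affect \eqref{allscales}. So Lemma \ref{L:step} applies with $P=P_h$ and $\bar P=P_{\theta^2h}$. It gives $e_{j+1}\le\theta^\beta e_j$.

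For every index, including those with $e_j=0$, we have trivially $e_{j+1}\le\theta^{-1/2}e_j$. Hence $e_j\le c\theta^{j\beta}e_0$ for all $j$. The same trivial bound covers intermediate scales.
\end{proof}

\section{Construction and regularity of the feedback}\label{S5}

We return to problem \eqref{LQ}. For dyadic $h$ put
\[
\zeta_h(t,\omega,x)=\frac1h\E^0\int_t^{t+h}Z_s\dd s,\qquad
e_h(t,\omega,x)=\Big(\frac1h\E^0\int_t^{t+h}|Z_s-\zeta_h|^2\dd s\Big)^{1/2}.
\]
At regular pairs, Lemma \ref{L:bound} and \eqref{lip} give
\begin{equation}\label{zetah}
|\zeta_h|+e_h\le c|x|,\qquad|\zeta_h(x)-\zeta_h(x')|\le\frac{c|x-x'|}{\sqrt h},\qquad|\zeta_{h/2}-\zeta_h|\le\sqrt2\,e_h .
\end{equation}
Consider the Borel set of $(t,\omega)$ on which the first bound holds for all $x$ and $h$. On this set let $\zeta(t,\omega,x)$ be the lexicographically largest cluster point of $\zeta_h$ as $h\to0$. Elsewhere put $\zeta=0$. Define
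\begin{equation}\label{k1}
\kappa_1(t,x)=\pi_t\big(B_{1,t}^\top p(t,x)+D_t^\top\zeta(t,x)\big),\qquad\kappa=(\kappa_1,\kappa_2).
\end{equation}
Then $\kappa$ is a predictable Borel field with values in the cones. It is positively homogeneous, and $|\kappa(t,x)|\le c|x|$.

\begin{theorem}\label{Th:reg}
Let Assumptions \ref{A1} and \ref{A2} hold.
\begin{enumerate}[(i)]
\item For a.e.\ $(t,\omega)$, $\sup_{|x|\le1}e_h(t,\omega,x)\to0$ as $h\to0$.
\item Let $(t,\omega)$ be regular with $\sum_{h\ \mathrm{dyadic}}\varpi(t,\omega,h)<\infty$. Then $\zeta_h\to\zeta$ locally uniformly in $x$, and $\kappa(t,\cdot)$ is continuous.
\item Let Assumption \ref{A3} hold as well. For every $t<T$, almost surely,
\begin{equation}\label{holder}
|\kappa(t,x)-\kappa(t,x')|\le c\Big(\frac{|x-x'|}{\sqrt{T-t}}\Big)^{\frac{2\mu}{1+2\mu}}\quad\text{for all }|x|,|x'|\le1 .
\end{equation}
\end{enumerate}
\end{theorem}

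\begin{proof}
Fix a regular pair $(t,\omega)$, a state $x$ and a dyadic $h$. We work under $\PP^0$ on $[t,t+h]$. By Lemma \ref{L:bound} and \eqref{prejump},
\begin{equation}\label{short}
\E^0\sup_s\big(|X_s-x|^2+|Y_s-Y_t|^2\big)\le ch|x|^2,\qquad\Big\|\int(|b|+|b'|)\dd s\Big\|\le ch|x| .
\end{equation}

We first freeze the diffusion. Put
\[
\Phi(a)=C_tx+D_t\pi_t(B_{1,t}^\top Y_t+D_t^\top a),\qquad a\in\R^{n\times d}.
\]
After increasing $L$, we have $-\Phi\in\cC_L$. By \eqref{u1} and Lemma \ref{L:bound},
\[
|C_sX_s+D_su_{1,s}-\Phi(Z_s)|\le c\big(|\Theta_s-\Theta_t||x|+|X_s-x|+|Y_s-Y_t|\big).
\]

Next we average the terminal relation over the bridge. Put
\[
g(w,y)=\E^0\big[p(t+h,\cdot,y)\mid W_{t+h}-W_t=w\big].
\]
Then $g(w,\cdot)\in\cC_L$ and $g(w,0)=0$. By \eqref{history} and Lemma \ref{L:bound}, almost surely and for all $y$,
\[
|p(t+h,\cdot,y)-g(W_{t+h}-W_t,y)|\le c|y|\big(\E_{t+h}|\Theta-\tilde\Theta^{t,h}|_2^4\big)^{1/4}.
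\]
Insert these estimates into $Y_{t+h}=p(t+h,\cdot,X_{t+h})$. We obtain
\[
Y_t+\int Z\dd W=g\Big(W_{t+h}-W_t,\ x+\int\Phi(Z)\dd W\Big)+\rho,\qquad\|\rho\|\le c\sqrt h\big(\varpi(h)+\sqrt h\big)|x| .
\]
Brownian scaling turns this into \eqref{cell}, with terminal map $h^{-1/2}g(\sqrt h\,w,x+\sqrt h\,y)$ and residual $h^{-1/2}\rho$.

Let $\mu$ be as in Assumption \ref{A3}, or $\mu=1/4$ for parts (i) and (ii). Apply Proposition \ref{P:decay} with some $\beta\in(\mu,1/2)$. For a sufficiently small fixed $\theta=2^{-k}$ it gives
\begin{equation}\label{recursion}
e_{\theta h}\le\tfrac12\theta^\mu e_h+c\big(\varpi(h)+\sqrt h\big)|x| .
\end{equation}
Part (i) follows from \eqref{recursion}, the bound $e_h\le c|x|$ and Lemma \ref{L:osc}.

In part (ii), \eqref{recursion} shows that $\sum_h\sup_{|x|\le1}e_h<\infty$. By \eqref{zetah}, the continuous maps $\zeta_h$ then converge locally uniformly. Since $p$, $\pi_t$ and $\kappa_2$ are Lipschitz, $\kappa$ is continuous.

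In part (iii), iterate \eqref{recursion} from the dyadic steps comparable to $T-t$. With \eqref{zetah}, this gives
\begin{equation}\label{rate}
e_h+|\zeta_h-\zeta|\le c\Big(\frac h{T-t}\Big)^\mu|x| .
\end{equation}
For $|x|,|x'|\le1$ it follows that
\[
|\zeta(x)-\zeta(x')|\le c\Big(\frac h{T-t}\Big)^\mu+\frac{c|x-x'|}{\sqrt h}.
\]
Put $a=|x-x'|/\sqrt{T-t}$. If $0<a\le1$, choose $h$ comparable to $(T-t)a^{2/(1+2\mu)}$. If $a>1$, use the boundedness of $\zeta$. This proves \eqref{holder}.
\end{proof}

\begin{proposition}\label{P:sharp}
For each $\mu\in(0,1/2)$ there is a problem with $n=2$, $d=1$, $T=2$ and deterministic $\mu$-H\"older coefficients that has the following property. For every $\gamma>2\mu/(1+2\mu)$, the $\gamma$-H\"older seminorm of $\kappa(t,\cdot)$ on the unit ball tends to infinity as $t\uparrow1$.
\end{proposition}

\begin{proof}
Take no jumps, a control $(u,v)\in\R\times\R_+$, and
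\[
\mathrm dX^1=(s-1)^+v\dd s+\big[((1-s)^+)^\mu X^2+u\big]\dd W,\qquad\mathrm dX^2=0 .
\]
The cost is $\E[|X^1_2|^2+\int(u^2+v^2)\dd s]$. On $[1,2]$, Jensen's inequality shows that $u=0$ and a deterministic $v$ are optimal. Since $\int_1^2(s-1)^2\dd s=1/3$, the value at time $1$ and $X^1=y$ is $(y^+)^2+\frac34(y^-)^2$. Before time $1$ the optimal $v$ is zero.

Let $X^2=1$ and $\lambda=1-t\in(0,1]$. Map $[t,1]$ affinely onto $[0,1]$, divide $u$ by $\lambda^\mu$, and divide $X^1$ by $\lambda^{\mu+1/2}$. This produces the problem started at time $0$, with the cost multiplied by a constant. By \eqref{rate}, $\zeta$ is the limit of the averages of $Z$ along all $h\to0$, so it respects this scaling. The $u$-component of the feedback at $(t,(y,1))$ is therefore
\[
\lambda^\mu f\big(y/\lambda^{\mu+1/2}\big)
\]
for a fixed function $f$.

Suppose that $f$ is a constant $a$. By Lemma \ref{L:exist} below, the optimal control from $(0,(0,1))$ is then $u_s=a(1-s)^\mu$ on $[0,1]$. By \eqref{u1}, $Z^1=-u$. Put $\xi=\int_0^1(1-s)^\mu\dd W$. The relation $Y_1=p(1,X_1)$ becomes
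\[
Y_0^1-a\xi=((1+a)\xi)^+-\tfrac34((1+a)\xi)^-\quad\text{a.s.}
\]
If $a\ne-1$, the right side is not affine in $\xi$. If $a=-1$, it vanishes while the left side does not. So $f(y_1)\ne f(y_2)$ for some $y_1,y_2$.

The $\gamma$-H\"older quotient between the points $(\lambda^{\mu+1/2}y_i,1)$ is at least a positive constant times $\lambda^{\mu-\gamma(\mu+1/2)}$, which tends to infinity. Homogeneity moves these points into the unit ball.
\end{proof}

\begin{remark}
In this example the Lipschitz constant of the closed-loop diffusion coefficient is at least of order $(1-t)^{-1/2}$, which is not square integrable. So the Lipschitz theory that solves the closed-loop equation in \cite{HZ,SX} is unavailable already for $n=2$.
\end{remark}

\section{Solution to the LQ problem}\label{S6}

The \emph{closed-loop equation} is \eqref{state} with $u_s=\kappa(s,X_{s-})$, where $\kappa$ is given by \eqref{k2} and \eqref{k1}. A solution may be adapted to any filtration $(\mathcal G_s)$ satisfying the usual conditions for which $W$ is a Brownian motion and $N$ is a Poisson measure with the given intensity.

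\begin{theorem}\label{Th:main}
Let Assumptions \ref{A1} and \ref{A2} hold. For every $t_0\in[0,T)$ and $x\in\R^n$, the closed-loop equation with $X_{t_0}=x$ has a strong solution, and this solution is pathwise unique. It is the optimal state of problem \eqref{LQ}, and $\kappa(s,X_{s-})$ is the optimal control.
\end{theorem}

The two lemmas below prove existence and uniqueness, respectively.

\begin{lemma}\label{L:exist}
The optimal pair from $(t_0,x)$ satisfies $u_s=\kappa(s,X_{s-})$ a.e.
\end{lemma}

\begin{proof}
For $u_2$ this is Lemma \ref{L:basic}. By the flow property,
\[
\zeta_h(s,\cdot,X_s)=e^{\nu(\cZ)h}\,\E_s\Big[\frac{\chi_{s,h}}h\int_s^{s+h}Z_r\dd r\Big].
\]
Since $|Z|\le c\sup|X|$, Lebesgue's theorem and conditional dominated convergence show that this tends to $Z_s$ a.e. Thus $\zeta(s,X_s)=Z_s$, and \eqref{u1} becomes \eqref{k1}.
\end{proof}

\begin{lemma}\label{L:unique}
Every solution $X$ of the closed-loop equation from $(t_0,x)$ coincides with the optimal state.
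\end{lemma}

\begin{proof}
Write $\E_t$ for conditioning on $\mathcal G_t$, and let $u=\kappa(\cdot,X_-)$. By the linear growth of $\kappa$, the variable $\sup|X|$ has all moments and $\E_t\sup_{s\ge t}|X_s|^2\le c|X_t|^2$.

The optimal adjoint processes still solve their equations in the larger filtration. So \eqref{expand}, expanded about an optimal control, holds for $(\mathcal G_s)$-predictable competitors. In particular, the enlargement changes neither $V$ nor the unique optimal control. It therefore suffices to prove that
\[
S_t=V(t,X_t)+\int_{t_0}^t\ell_s(X_s,u_s)\dd s
\]
has constant expectation.

\emph{Step 1: the local loss.} Let $(\hat X,\hat u,\hat\eta)$ belong to the optimal solution started at $(t,X_t)$. Then
\begin{equation}\label{loss}
0\le\E_t[S_{t+h}-S_t]\le\E_t\int_t^{t+h}\big(2\langle\hat\eta,u-\hat u\rangle+c|u-\hat u|^2\big)\dd s .
\end{equation}
For the lower bound, use $u$ until $t+h$ and continue optimally. For the upper bound, continue instead with the process $\hat u$, and apply \eqref{expand}.

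By Lemma \ref{L:bound}, the right side of \eqref{loss} is at most $ch|X_t|^2$. Hence there is a predictable process $a$ with $0\le a\le c\sup|X|^2$ such that
\[
\E_t[S_{t+h}-S_t]=\E_t\int_t^{t+h}a_s\dd s .
\]
Indeed, take a weak $L^2$ limit of the step processes $h^{-1}\E_{t_i}[S_{t_i+h}-S_{t_i}]$ along refining uniform partitions. The bound $ch|X_t|^2$ extends the identity from partition points to all times. By Lebesgue's theorem, \eqref{loss} and the Cauchy--Schwarz inequality, for a.e.\ $(t,\omega)$,
\begin{equation}\label{density}
a_t\le c|X_t|\liminf_{h\to0}\Big(\frac1h\E_t\int_t^{t+h}|u_s-\hat u_s|^2\dd s\Big)^{1/2},
\end{equation}
where $h$ runs through dyadic steps.

\emph{Step 2: the right side vanishes.} Both $u_2$ and $\hat u_2$ are given by the Lipschitz map $\kappa_2$, and $\E_t|X_s-\hat X_s|^2\le ch|X_t|^2$ on $[t,t+h]$. So the second component contributes nothing to \eqref{density}. By Lebesgue's theorem and dominated convergence,
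\[
\frac1h\E_t\int_t^{t+h}|u_{1,s}-\kappa_1(t,X_t)|^2\dd s\longrightarrow0\quad\text{a.e.}
\]

It remains to treat $\hat u_1$. Evaluate $\kappa_1$, $p$, $\zeta$, $\zeta_h$ and $e_h$ at $(t,X_t)$, and put $\bar\eta=R_{1,t}\kappa_1+B_{1,t}^\top p+D_t^\top\zeta$. We claim that
\begin{equation}\label{trace}
\frac1h\E_t\int_t^{t+h}\big(|\hat u_1-\kappa_1|^2+|\hat\eta_1-\bar\eta|^2\big)\dd s
\le c\big(e_h^2+|\zeta_h-\zeta|^2+(\varpi(h)^2+h)|X_t|^2\big).
\end{equation}
Before the first atom of $N$ after $t$, this follows from \eqref{u1}, \eqref{k1} and \eqref{short}. After that atom the integrand is at most $c(|\hat X|^2+|X_t|^2)$. By the flow property, the bound $|\hat X|\le c|\hat X_-|$ and the compensation formula, this part contributes at most $ch|X_t|^2$. This proves \eqref{trace}.

For a.e.\ $(t,\omega)$ we have $\varpi(h)\to0$, and Theorem \ref{Th:reg}(i) gives $e_h\to0$ at \emph{every} state. This applies to $X_t$, whatever its law. Since $\zeta$ is a cluster point of $\zeta_h$, the right side of \eqref{trace} has lower limit zero. Thus $a=0$, and $\E S_T=\E S_{t_0}$.
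\end{proof}

We finish with the error caused by sampling the diffusion control.

\begin{corollary}\label{Cor}
Let Assumptions \ref{A1}--\ref{A3} hold. Let $h$ be dyadic and $t_i=ih$. Starting from $X_0=x$, use the control
\[
u^h_{1,s}=\kappa_1(t_i,X_{t_i})\quad\text{for }s\in(t_i,t_{i+1}],\qquad u^h_{2,s}=\kappa_2(s,X_{s-},\cdot).
\]
If $u^*$ is the optimal control, then
\[
\delta\|u^h-u^*\|^2\le J(x;u^h)-V(0,x)\le ch^{2\mu}|x|^2 .
\]
\end{corollary}

\begin{proof}
The first inequality follows from \eqref{expand}. For the second, note that \eqref{loss} holds for any admissible control. Apply it at $t=t_i$, and put $\varepsilon_i=(h/(T-t_i))^\mu$.

By the definition of $\kappa_1$ we have $\bar\eta\cdot(\kappa_1-\hat u_1)\le0$. Hence
\[
\hat\eta_1\cdot(\kappa_1-\hat u_1)\le|\hat\eta_1-\bar\eta|\,|\kappa_1-\hat u_1| .
\]
By \eqref{trace} and \eqref{rate}, the first component contributes at most $ch\varepsilon_i^2|X_{t_i}|^2$ to \eqref{loss}.

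Since $\kappa_2$ is Lipschitz, Gronwall's lemma then gives $\E_{t_i}|X_s-\hat X_s|^2\le ch\varepsilon_i^2|X_{t_i}|^2$ on $[t_i,t_{i+1}]$. So the second component contributes at most $ch^{3/2}\varepsilon_i|X_{t_i}|^2\le ch\varepsilon_i^2|X_{t_i}|^2$.

Linear growth gives $\E|X_{t_i}|^2\le c|x|^2$. Finally $\sum_ih\varepsilon_i^2\le ch^{2\mu}$, because $2\mu<1$.
\end{proof}

\end{document}
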